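# Scaffolded Teaching Size Is Kolmogorov Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner that returns the shortest program compatible with its examples can be very expensive to teach. The size of the examples needed is not bounded by any computable function of the complexity of the concept, and concepts learnt earlier may get in the way (*interposition*). We show that a bounded number of auxiliary lessons overcomes both obstacles. Consider any universal language with black-box library calls, look-up programs and composition. One fixed time-bounded learner can be taught any $n$ total concepts whose outputs obey a given length bound, and the minimal curriculum has size $K+2\log K+O(1)$, where $K$ is their joint Kolmogorov complexity. If the concepts are chosen one at a time, the same formula gives the cost of each in terms of its conditional complexity. These curricula use at most one time-out example per concept. For a single concept, true examples alone achieve the same bound, plus the cost of distinguishing the concept from finitely many fixed ones. The learner is not designed to decode anything: the proof teaches it an interpreter.

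## 1 Introduction

Suppose that a teacher can communicate only through examples and pays for every bit. The learner answers each lesson with the shortest program that fits, and keeps that program in a library for later use. Garcia-Piqueras and Hernández-Orallo [6] introduced this setting, building on the *teaching size* of Telle, Hernández-Orallo and Ferri [14]. They wanted to know how the cost of teaching relates to Kolmogorov complexity, and what the best curriculum is.

The relation they found goes one way: complex concepts are hard to teach. They also showed that a library can increase teaching size, a phenomenon they called *interposition*, and that conditional teaching size can order two concepts in the opposite way to conditional complexity. Their algorithms for minimal curricula [6,7] therefore search among the arrangements of the given concepts.

A teacher can do more than arrange the syllabus. She can also teach *scaffolds*, concepts that matter only for what they make teachable afterwards. This raises two questions: (1) *How small can a curriculum be if it may contain scaffolds, all of which are paid for?* (2) *Can scaffolds make the cost of a new concept agree with its conditional complexity?*

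We answer both up to an additive constant. Write $STS$ for the scaffolded teaching size and put $\Lambda(k)=k+2\log k$. Up to a constant, $\Lambda(k)$ is the length of a $k$-bit string with its Elias header. For one fixed time-bounded learner, Theorem 3 states that

$$STS(c_1,\dots,c_n)=\Lambda\big(K(c_1,\dots,c_n)\big)+O(1),\qquad STS(c\mid H)=\Lambda\big(K(c\mid z)\big)+O(1).$$

Here $H$ is a history produced by our protocol, and $z$ lists the descriptions taught during it. Thus showing examples costs the same as sending a shortest description, and along the protocol interposition costs only a constant.

The protocol may use one example per concept that reports a time-out instead of the true value, as the teacher of [6] is allowed to do. Theorem 4 treats a single concept with true examples only. The bound then acquires a term for separating the concept from a fixed finite set. Some such term is necessary, and the saving over ordinary teaching size still exceeds every computable function.

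The value of intermediate concepts has long been recognised. Angluin, Gasarch and Smith [1] constructed sequences of functions that are learnable only in the right order. Rivest and Sloan [13], and later Trimbach and Littman [15], teach complex concepts through their subconcepts, to learners designed for the purpose. Magiera et al. [12] give a recent experimental curriculum for a library-based program learner. Angluin and Krikis [2] design teacher–learner pairs for all partial recursive functions, in a model meant to exclude outright coding. For learners with a simplicity prior, [5,9] study single lessons. To our knowledge, no earlier result bounds the size of a curriculum for the shortest-program learner by the complexity of what it teaches.

Our plan is to store a description in one lesson and to teach an interpreter in the next. There are three difficulties. The program that stores the description is arbitrary outside its lesson. A shorter program may imitate the interpreter and fail only on enormous inputs. Finally, each scaffold may interpose in the lessons that follow. We handle the first two with a finite-extension argument in the style of Kleene and Post [10], akin to the locking sequences of Blum and Blum [3]. For the third we enlarge the library on purpose. Calls then become so expensive that a competing program can name at most two primitives.

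## 2 Notation and background

Let $\Sigma=\{0,1\}^*$, with empty string $\varepsilon$. Logarithms are binary, and $[v_1,\dots,v_i]$ is a computable injective encoding of tuples with $[\,]=\varepsilon$. A *concept* is a partial computable function $c:\Sigma\to\Sigma\cup\{\bot\}$, where $\bot$ means divergence. Given $b:\mathbb N\to\mathbb N$, a concept is *$b$-bounded* if it is total and $|c(x)|\le b(|x|)$ for all $x$. The choice $b=1$ covers every decidable set. A larger $b$ covers addition, multiplication and exponentiation.

An *example* $\langle x,y\rangle$ is *proper* if $y\ne\bot$, and *true of $c$* if $c(x)=y$. A *lesson*, or witness set, is a finite set of examples with distinct inputs. Its size $\delta$ is measured with the Elias code $\gamma$ [4], where $|\gamma(k)|=2\lfloor\log k\rfloor+1$. An input $x$ is written $\gamma(|x|+1)x$, an output $y$ is written $\gamma(|y|+2)y$, and $\bot$ is written $\gamma(1)$. Each example is preceded by a 1, and the lesson ends with a 0.

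As in [6], programs are strings over a finite instruction set $\Upsilon$ whose last element is the call instruction $@$. A *library* is a list of programs, called primitives, and $@h$ denotes a call to the primitive $h$. With $m$ primitives, each instruction costs $\log|\Upsilon|$ bits and each call costs a further $\log m$ bits. Programs are ordered by length and then lexicographically. We make the following assumptions on the language.

- **(L1) Black-box calls.** Execution is deterministic and effective. A call passes a string to a primitive and waits for the answer, for ever if there is none. The caller sees only the answer, and spends at least $|y|+1$ steps receiving an answer $y$. Running time is the program's own steps plus the running times of its calls.
- **(L2) Universality.** Let $j\le2$, let $\alpha_1,\dots,\alpha_j$ be total computable and let $\beta$ be partial computable. There is an instruction string with exactly $j$ calls that, whichever primitives they name, makes each call once, on $\alpha_1(x),\dots,\alpha_j(x)$, and returns $\beta(x,\text{answers})$.
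- **(L3) Tries.** There is a constant $\rho\ge1$ such that every lesson is satisfied by a call-free program that takes at most $\rho(|x|+|y|+1)$ steps on each proper example $\langle x,y\rangle$.
- **(L4) Composition.** The program $@h\,@h'$ calls $h$ on the input, calls $h'$ on the answer, and returns the result.

For instance, these hold in a while-language with string registers, in which one register holds the input and the output, and a call replaces the content of that register by the answer.

A *clock* $f:\mathbb N\to\mathbb N$ gives the example $\langle x,y\rangle$ the *budget*
$$\max\{f(|x|),\ \rho(|x|+|y|+1)\},\qquad\text{where }|\bot|=0.$$
The second term is the allowance for tries in [6,14]. We compute it from the example at hand, rather than from the longest output in the lesson. Theorems 2 and 3 use this convention, while Theorem 4 does not depend on it.

A program is *compatible* with a proper example if it returns $y$ within the budget. It is compatible with $\langle x,\bot\rangle$ if it does not halt within the budget. If it halts later, we speak of a *time-out example*. The learner $\Phi^f$ returns the first program compatible with all examples of the lesson, and appends it to the library. By (L3) such a program exists. We also allow $f=\infty$, for which compatibility is truth.

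**Definition 1.** A *curriculum* is a finite sequence of lessons, cut into consecutive branches, each of which starts with an empty library. Its size is the sum of the sizes of its lessons. For a tuple $Q$ of concepts, the *scaffolded teaching size* $STS^f(Q)$ is the least size of a curriculum in which every member of $Q$ is computed by some learnt program. If $H$ is a branch already taught, $STS^f(c\mid H)$ is the least size of a nonempty continuation of $H$ whose last program computes $c$.

This differs from [6] in admitting lessons for concepts outside $Q$. Also, the library holds the programs actually learnt, rather than canonical equivalent ones, which makes no difference when $f=\infty$.

For complexity we use the standard optimal machine [11]. Let $U(1^e0p,z,x)=\varphi_e(p,z,x)$ for $e\ge1$, where $\varphi_e$ enumerates the partial computable functions, and let $U$ be undefined otherwise. A *description* is a string beginning with 1. Then $K(c\mid z)$ is the least length of a description $p$ with $U(p,z,\cdot)=c$, and $K(c)=K(c\mid\varepsilon)$. For $Q=(c_1,\dots,c_n)$, the joint complexity $K(Q)$ is the least length of a description $p$ with $U(p,\varepsilon,0^i1x)=c_i(x)$ for all $i$ and $x$. For each string $y$, fix a description $\kappa_y$ with $U(\kappa_y,z,x)=y$ for all $z$ and $x$.

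The first lemma is the argument behind Theorem 1 of [14].

**Lemma 1.** (a) *For every library and every total concept $c$, there is a lesson of proper examples from which $\Phi^\infty$ learns a program for $c$.*

(b) *For every curriculum there is an $A$ such that $\Phi^f$ and $\Phi^\infty$ learn the same programs from it whenever $f(k)\ge A$ for all $k\le A$.*

*Proof.* For (a), take a program for $c$. For each earlier program that does not compute $c$, include an example of $c$ on which it fails. For (b), $\Phi^\infty$ inspects finitely many programs on finitely many inputs. Let $A$ exceed the lengths of these inputs and the times of those runs that halt. ∎

## 3 Absolute teaching size and complexity

Without scaffolds, complexity gives no computable upper bound on teaching size.

**Proposition 1.** *Let $c_0$ be a total concept and $h:\mathbb N\to\mathbb N$ a computable function. There are total concepts $c_k$, each differing from $c_0$ at a single input $x_k$, with the following properties for all large $k$. We have $|x_k|>\max\{k,h(K(c_k))\}$, and every lesson from which $\Phi^\infty$ learns $c_k$ with the empty library contains the input $x_k$. If $c_0$ is computed by a single instruction other than $@$, this holds with every library.*

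*Proof.* Let $x_k$ consist of $k+1+\sum_{j\le k}h(j)$ zeros, and let $c_k(x_k)$ be the first bit different from $c_0(x_k)$. Then $K(c_k)\le\log k+O(1)\le k$ for large $k$.

Fix a call-free program $q$ for $c_0$. The $c_k$ are distinct, so for large $k$ no call-free program before $q$ computes $c_k$. A lesson that teaches $c_k$ is true of $c_k$. If it omitted $x_k$, then $q$ would be compatible with it, a contradiction. If $q$ is a single instruction other than $@$, it also precedes every program with a call. ∎

In the other direction, counting limits what any curriculum can do. The next theorem sharpens Theorem 1 of [6] and extends it to curricula.

**Theorem 1.** *Fix $n$. For every $f$, including $\infty$, at most $O(2^k/k^2)$ tuples $Q$ of $n$ concepts have $STS^f(Q)\le k$. If $f$ is a computable clock, then*
$$STS^f(Q)\ge\Lambda(K(Q))-O(1),\qquad STS^f(c\mid H)\ge\Lambda(K(c\mid H))-O(1).$$

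*Proof.* Give an object with a $k$-bit code the weight $2^{-k}$. Inputs have total weight at most 1, and the inputs with a $k$-bit code have total weight $O(k^{-2})$. The same holds for outputs.

Consider sequences of $t$ lessons with $j_1,\dots,j_t$ examples, and put $J=\sum_l j_l$ and $N=t+J$. Such a sequence has $N$ delimiter bits and $2J$ input or output fields. We claim that the ordered lists of $2J$ fields with total size $k-N$ have weight $O(N^3/k^2)$. This is trivial if $N\ge k/2$. Otherwise some field has size at least $k/(4J)$. There are $2J$ choices for its position. Once the other fields are fixed, its size is determined, and it contributes weight $O(J^2/k^2)$. The claim follows.

Lessons are unordered, so the sequences of this shape and of size $k$ have weight
$$O\Big(\frac{2^{-N}N^3}{k^2\,j_1!\cdots j_t!}\Big).$$
A branch that teaches no member of $Q$ can be deleted, so $n$ branches suffice. There are at most $N^{2n}$ ways to mark the cuts and the lessons that teach the members of $Q$. Since $N^{2n+3}=O(1.1^N)$, the marked curricula of size $k$ have total weight
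$$O(k^{-2})\sum_t\big(0.55\,e^{0.55}\big)^t=O(k^{-2}),$$
because $0.55\,e^{0.55}<1$. Hence $O(2^k/k^2)$ marked curricula have size at most $k$. This proves the first assertion.

If $f$ is computable, so is the learner. Enumerate the marked curricula by size. The index of a minimal one for $Q$, of size $k$, lets us compute programs for $Q$. So $K(Q)\le k-2\log k+O(1)$, which gives $\Lambda(K(Q))\le k+O(1)$. For the conditional bound, start the simulation with $H$. ∎

## 4 Teaching an interpreter

Descriptions will be stored in primitives $d_1,\dots,d_n$. The teacher controls each of them on finitely many inputs only, so we treat them as an unknown oracle.

### 4.1 Tables and requests

A *point* is a pair $(j,z)$ with $1\le j\le n$ and $z\in\Sigma$. Its length is $|z|$. An *oracle* $d$ assigns a value $d_j(z)\in\Sigma\cup\{\bot\}$ to every point. A *machine* $P$ is a deterministic procedure that queries points one at a time, and never resumes after querying a point with value $\bot$. Its *outcome* $P^d(x)$ is a string or $\bot$.

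A *table* $D$ assigns values to finitely many points. A point of $D$ is *live* if its value is a string and *blocked* if its value is $\bot$. Let $\|D\|$ be the greatest length of a point of $D$, with $\|\emptyset\|=0$. When $D$ is used as an oracle, all other points have value $\bot$.

A run with $D$ is *closed* if it queries only points of $D$. It is then the same for every extension of $D$. We can *close* any run by adding to $D$, as a blocked point, the first outside point it queries, if there is one. This adds at most one point and changes no outcome.

A *request with address $a$* is a string $0^a1$ or $0^a11x$. Let $v_j=d_j(0^a)$, and let $\hat v$ denote $v$ without its leading zeros. The $i$-th *interpreter* has value $\bot$ if one of $v_1,\dots,v_i$ is $\bot$. Otherwise
$$I_i^d(0^a1)=[v_1,\dots,v_i],\qquad I_i^d(0^a11x)=U\big(\hat v_i,[\hat v_1,\dots,\hat v_{i-1}],x\big).$$

By (L2), $I_1$ is computed by a program $G_1$ with one call, to $d_1$ on $0^a$. For $i\ge2$, let $G_i$ compute $I_i$ with two calls. One goes to $d_i$ on $0^a$. The other goes to a primitive $e_{i-1}$ on $0^a1$, which is expected to return $[v_1,\dots,v_{i-1}]$.

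### 4.2 Faithful machines

**Definition 2.** A machine $P$ is *$(i,D)$-faithful* if $P^d(u)=I_i^d(u)$ whenever $d$ extends $D$, the request $u$ has address greater than $\|D\|$, and $I_i^d(u)\ne\bot$.

Faithfulness is preserved when $D$ is extended. The next lemma shows that one finite lesson removes the imitations of the interpreter, whatever description is stored later.

**Lemma 2.** *Let $D$ be a table, $i\le n$, and $\mathcal P$ a finite set of machines. There are a table $D'\supseteq D$ and a lesson $V$ with the following properties.*

1. *Each example of $V$ is proper and has the form $\langle u,I_i^{D'}(u)\rangle$, where $u$ is a request with address greater than $\|D\|$.*
2. *Each $P\in\mathcal P$ is $(i,D')$-faithful or is* refuted*: for some $\langle u,y\rangle\in V$, its run on $u$ with $D'$ is closed and has an outcome other than $y$.*

*Proof.* Treat the machines in turn, starting from $D$. If $P$ is faithful for the current table, do nothing. Otherwise take an oracle $d$ and a request $u$, with address $a$, that show it is not. Add the points $(j,0^a)$ for $j\le i$, with their values in $d$. These points are new and live. Put $\langle u,I_i^d(u)\rangle$ in $V$.

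If the run of $P$ on $u$ is now closed, it is the run with $d$, and its outcome is wrong. If it is not closed, close it. Its outcome is then $\bot$, which is also wrong. Later extensions preserve both faithfulness and refutation. ∎

A faithful machine cannot look at the part of the oracle that the teacher does not control.

**Lemma 3.** *Let $E$ be $(i,D)$-faithful, let $u$ be a request with address $a>\|D\|$, and let $d$ agree with $D$ on its live points. Suppose that $I_i^d(u)\ne\bot$ or $d_i(0^a)=\bot$. Then $E^d(u)=I_i^d(u)$, and the run queries only live points of $D$ and points $(j,0^a)$ with $j\le i$.*

*Proof.* Call these points allowed. Suppose first that $I_i^d(u)\ne\bot$. Let $d'$ equal $d$ on the allowed points and $\bot$ elsewhere. Then $d'$ extends $D$, so the run with $d'$ halts with value $I_i^{d'}(u)=I_i^d(u)$. Since it halts, it queries only allowed points. It is therefore also the run with $d$.

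Now suppose that $d_i(0^a)=\bot$. For $y\in\{0,1\}$, obtain $d^y$ from $d$ by giving $(i,0^a)$ the value $\kappa_y$, and by replacing with $\varepsilon$ each $\bot$ at a point $(j,0^a)$ with $j<i$. By the first case, the runs with $d^0$ and $d^1$ query only allowed points and have different outcomes. So they query $(i,0^a)$. The run with $d$ follows the run with $d^0$ up to the first altered point, where it stops for ever. ∎

These lemmas already teach any total concept behind a fixed prompt, without using (L4).

**Proposition 2.** *There are a string $w$ and a lesson $V$ with the following property. For every total concept $c$ there is a lesson $S$ of size at most $\Lambda(K(c))+O(1)$ such that, given $S$ and then $V$, the learner $\Phi^\infty$ ends with a program $e$ satisfying $e(wx)=c(x)$ for all $x$.*

*Proof.* Apply Lemma 2 to the empty table and to the programs no longer than $G_1$ over the library $(d_1)$. Put $a=\|D'\|+1$ and $w=0^a11$. Let $S$ list the entries of $D'$ together with $\langle0^a,p\rangle$, where $p$ is a shortest description of $c$. The program learnt from $S$ extends $D'$. So $G_1$ is compatible with $V$, and the program learnt from $V$ is faithful. ∎

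To remove the prompt, we must teach a primitive that supplies it. That primitive reveals the address to competing programs, which could then misbehave at exactly that address. The next section resolves this circularity.

## 5 Conditional teaching size and minimal curricula

Call a clock *$A$-steep* if $f(0)\ge A$ and $f(k+1)\ge A\,f(k)$ for all $k<A$. This restricts only finitely many values. For example, the bounded clock $f(k)=A^{\min(k,A)+1}$ is $A$-steep, and all its budgets are linear in the size of the example.

### 5.1 The scaffolding protocol

**Theorem 2.** *For every $n$ and $b$ there is an $A$ such that, for every $A$-steep clock $f$, there are a fixed sequence of lessons $H_0$ and a teaching algorithm with the following property.*

*Let $i\le n$, and let $p_1,\dots,p_i$ be descriptions such that each concept $c_j=U(p_j,[p_1,\dots,p_{j-1}],\cdot)$ is $b$-bounded. From $p_1,\dots,p_i$ the algorithm extends $H_{i-1}$ to $H_i$ by three lessons of total size at most $\Lambda(|p_i|)+O(1)$. The last program that $\Phi^f$ learns from $H_i$ computes $c_i$. All examples are proper, except for at most one time-out example in the third lesson of each stage. The constant depends only on the language, $n$, $b$ and $f$.*

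*Proof.* Steps 1–5 prepare finite data that do not depend on the descriptions. Step 6 gives the lessons and Step 7 verifies them.

**Step 1: the layout.** Let $g$ bound the number of instructions of $G_1,\dots,G_n$, and put $M=|\Upsilon|^g+1$. The library will consist of $M$ *fillers*, then $n$ *selectors* $s_1,\dots,s_n$, and then
$$d_1,e_1,t_1,\ \dots,\ d_n,e_n,t_n.$$
The fillers are the programs that $\Phi^\infty$ learns from the lessons $\{\langle\varepsilon,1^j\rangle\}$ for $j=1,\dots,M$. The selectors are defined in Step 3. We will ensure that $t_i=@s_i\,@e_i$.

An *$i$-candidate* is a program no longer than $G_i$, over the library preceding $e_i$. An *$i$-rival* is a program other than $@s_i\,@e_i$ and no longer than it, over the library preceding $t_i$. Both kinds form finite sets of strings determined by the layout. Since $\log M>g\log|\Upsilon|$, comparing lengths gives:

> **(∗)** An $i$-candidate has no more calls than $G_i$. An $i$-rival has at most one call, or consists of two calls and nothing else.

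A program is *blind* if it has no call to a selector or to any $t_j$.

We *unfold* a program into a machine by treating calls to the $d_j$ as queries and executing all other calls, with $t_j$ read as $@s_j\,@e_j$. We will not know exactly which program is learnt as $e_j$, only that it unfolds to a member of a finite set $\mathcal E_j$. A program therefore has finitely many *unfoldings*, one for each choice of these members.

**Step 2: blind candidates.** Put $D_0=\emptyset$. For $i=1,\dots,n$, apply Lemma 2 to $D_{i-1}$ and the unfoldings of the blind $i$-candidates. These involve only the fillers and $\mathcal E_1,\dots,\mathcal E_{i-1}$. We obtain a table $D_i$ and a lesson $V_i$. Let $\mathcal E_i$ consist of those unfoldings that are $(i,D_i)$-faithful. All points of $D_i$, and all queries of members of $\mathcal E_i$, have first coordinate at most $i$.

The next fact is immediate for $i=1$. For $i\ge2$ it follows from Lemma 3, applied to the call to $e_{i-1}$.

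> **(F0)** Let a table $C$ extend $D_{i-1}$, and let $u$ be a request with address greater than $\|D_{i-1}\|$ and $I_i^C(u)\ne\bot$. Then every unfolding of $G_i$ returns $I_i^C(u)$ on $u$, and queries only live points shorter than $u$.

In particular, the unfoldings of $G_i$ belong to $\mathcal E_i$.

**Step 3: markers and selectors.** Let $r\ge1$ be at least the number of rivals, over all $i$, multiplied by $\prod_j|\mathcal E_j|$. Let $\mathcal M$ consist of the unfoldings of all blind rivals, the members of all the $\mathcal E_j$, and the $n$ machines that query $(j,x)$ on input $x$ and return the answer. Neither $r$ nor $\mathcal M$ depends on the selectors. Put
$$N=\|D_n\|+(|\mathcal M|+1)nr+1.$$

Choose disjoint sets $X_1,\dots,X_n$, each consisting of $r$ strings longer than $N$. These strings are the *markers*. Starting from $D_n$, close the run of every machine in $\mathcal M$ on every marker, and call the resulting table $C$. At most $|\mathcal M|nr$ points were added. So there are at least $nr+1$ numbers $a$ with $\|D_n\|<a\le N$ for which $C$ has no point $(j,0^a)$. Choose distinct such numbers: a *main address* $a_0$, and an address $a_x$ for each marker $x$. Define
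$$s_i(x)=\begin{cases}0^{a_x}11x&\text{if }x\in X_i,\\ 0^{a_0}11x&\text{otherwise.}\end{cases}$$
The sequence $H_0$ consists of the filler lessons followed by lessons for $s_1,\dots,s_n$ from Lemma 1(a). The programs learnt from $H_0$ precede all the $d_j$, so they make no queries.

A *setting* $\theta$ assigns to each marker $x$ either $\bot$ or a string of length at most $b(|x|)$. There are finitely many settings. For each, extend $C$ to a table $C_\theta$ as follows.

- Block every point $(j,0^{a_0})$.
- Block every point $(j,s_k(x))$ with $x$ a marker. These points are longer than $\|D_n\|$, so none was live.
- For $x\in X_i$ and $j\ne i$, give $(j,0^{a_x})$ the value $\kappa_\varepsilon$.
- For $x\in X_i$, give $(i,0^{a_x})$ the value $\kappa_{\theta(x)}$, or block it if $\theta(x)=\bot$.

All these tables have the same points. Their live points have length at most $N$, so they are shorter than every marker. Lemma 3 gives:

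> **(F1)** With $C_\theta$, every unfolding of $t_k$ has a closed run on every input $x$. Its outcome is $\theta(x)$ if $x\in X_k$, and $\bot$ otherwise. It queries only live points of $D_k$ and points $(j,0^a)$, where $j\le k$ and $a$ is the address of $s_k(x)$.

In contrast, the rivals cannot read the entries meant for $t_i$.

> **(F2)** With $C_\theta$, every unfolding of an $i$-rival has a closed run on every $x\in X_i$, and this run queries no point $(i,0^{a_{x'}})$ with $x'\in X_i$.

If the rival is blind, its run is already closed with $C$. If it has no call to any $d_j$ or $e_j$, all its queries come from programs $t_k$ with $k<i$, and (F1) applies. Otherwise, by (∗) and (L4), it is the composition of some $d_j$ or $e_j$ with some $s_k$ or $t_k$. There are four cases.

1. The first call is to $d_j$ or $e_j$. This half of the run is closed with $C$. The second half makes no query or is covered by (F1), with $k<i$.
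2. The first call is to $t_k$. As $x\notin X_k$, its run is closed with outcome $\bot$, and the second call is never reached.
3. The rival is $@s_k\,@d_j$. Its only query is the blocked point $(j,s_k(x))$.
4. The rival is $@s_k\,@e_j$. If $k\ne i$, the address is $a_0$ and Lemma 3 applies. If $k=i$, then $j<i$, and the first $j$ values at address $a_x$ are $\kappa_\varepsilon$. Lemma 3 applies again, and all queries have first coordinate below $i$.

This proves (F2). An $i$-rival cannot query points with first coordinate above $i$. Hence its outcomes on $X_i$ depend on $\theta$ only through the values on $X_1,\dots,X_{i-1}$.

**Step 4: the other candidates.** Treat $i=1,\dots,n$ in turn. Choose an address $a$ greater than the length of every point used so far, and put $u=0^a1$. Let $R$ be a finite set of strings. For $v\in R^i$, consider the tables obtained from the $C_\theta$ by giving $(j,0^a)$ the value $v_j$ for each $j\le i$. The correct answer on $u$ is then $[v_1,\dots,v_i]$.

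Take an $i$-candidate that is not blind. If it has no call to $d_i$, its unfoldings never query $(i,0^a)$. If it has one, then (∗) shows that $i\ge2$ and that its only other call goes to a selector or to some $t_k$. By (F1), its unfoldings then never query $(1,0^a)$.

In either case the outcome on $u$ is independent of one coordinate of $v$. For a given unfolding and setting, it is therefore correct for at most a fraction $1/|R|$ of the vectors $v$. Take $|R|$ greater than the number of pairs of such an unfolding and a setting. Then some $v$ makes all these outcomes wrong.

Add the entries for this $v$ to every $C_\theta$. Close all these runs, adding each new blocked point to every $C_\theta$. Add $\langle u,[v_1,\dots,v_i]\rangle$ to $V_i$. The tables still have a common set of points, and runs that were closed are unaffected. We keep the names $C_\theta$ and $V_i$. Now, for every setting, each unfolding of an $i$-candidate belongs to $\mathcal E_i$ or is refuted by $V_i$.

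**Step 5: the clock.** Call the following closed runs *listed*, for all $i$, all settings and all unfoldings:

- the refuting runs from Steps 2 and 4;
- the runs of $G_i$ on the inputs of $V_i$;
- the runs of $t_i$ and of the $i$-rivals on $X_i$.

Call an example *short* if it belongs to some $V_i$, has the form $\langle x,\theta(x)\rangle$, or consists of the string and the value of a live point of some $C_\theta$. There are finitely many listed runs and short examples. Choose $A\ge2$ so large that:

- Lemma 1(b) holds for $H_0$ with this $A$;
- $\rho(|x|+|y|+1)\le A$ for every short example $\langle x,y\rangle$;
- every listed run that halts takes at most $A/2$ steps outside the $d_j$, and so makes at most $A/2$ queries.

Let $f$ be $A$-steep and put $T=f(A)$. Then $\Phi^f$ learns the intended programs from $H_0$. Also, $f$ is increasing on $\{0,\dots,A\}$, and a short example $\langle x,y\rangle$ has budget $f(|x|)\le T$.

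**Step 6: the lessons.** At stage $i$, the setting $\theta$ has been fixed on $X_1,\dots,X_{i-1}$. By (F2), the unfoldings of the $i$-rivals determine at most $r$ outcome functions on $X_i$. Consider the restriction of $c_i$ to $X_i$, and its $r$ variants in which one value is replaced by $\bot$. These are $r+1$ distinct functions, so one of them is not the outcome function of a rival. Let $\theta$ on $X_i$ be such a function, choosing the restriction of $c_i$ if possible. The values of $\theta$ on later markers play no role yet.

The first lesson has one example $\langle z,v\rangle$ for each point $(i,z)$ of $C_\theta$, where
$$v=\begin{cases}\text{the value of the point}&\text{if it is live},\\ 0^Tp_i&\text{if }z=0^{a_0},\\ 0^T\kappa_{c_i(x)}&\text{if }z=0^{a_x},\ x\in X_i\text{ and }\theta(x)=\bot,\\ 0^T&\text{for every other blocked point.}\end{cases}$$
The second lesson is $V_i$. The third is $\{\langle x,\theta(x)\rangle:x\in X_i\}$.

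Apart from $\langle0^{a_0},0^Tp_i\rangle$, all these examples come from a fixed finite set. So the total size is at most $\Lambda(|p_i|)+O(1)$. The teacher needs only fixed finite data and the values of the concepts on the markers, which it computes from the descriptions.

**Step 7: verification.** Assume inductively that, for $j<i$, the learnt $e_j$ unfolds to a member of $\mathcal E_j$ and $t_j=@s_j\,@e_j$. For each $j\le i$, the learnt $d_j$ is compatible with its lesson. At a live point $(j,z)$ it returns the value in $C_\theta$ within $f(|z|)$ steps. At a blocked point it returns at least $T$ symbols, and by (L1) the caller spends more than $T$ steps receiving them.

Compare a listed run of stage $i$, on an input $x$, with the corresponding real run. They agree until a blocked point is queried. This gives two facts.

> **(a)** If the listed outcome is $\bot$, the real run does not halt within $T$ steps. If it is a string, the real run returns that string.
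>
> **(b)** If the listed run halts and queries only points shorter than $x$, the real run takes at most $\frac A2+\frac A2f(|x|-1)\le f(|x|)$ steps.

By (F0), (a) and (b), the program $G_i$ is compatible with $V_i$. So the learnt $e_i$ is an $i$-candidate. By (a), a candidate whose real unfolding is refuted is incompatible with $V_i$. Hence $e_i$ unfolds to a member of $\mathcal E_i$.

The listed runs on markers were closed in Step 3, when all live points were shorter than the markers. So (b) applies to those that halt. By (a) and (b), the program $@s_i\,@e_i$ or a rival is compatible with the third lesson exactly when its listed outcomes on $X_i$ equal $\theta$. By (F1) this is true of $@s_i\,@e_i$. By the choice of $\theta$ it is true of no rival. The learner therefore returns $t_i=@s_i\,@e_i$.

Finally, apply Lemma 3 to $e_i$ with the real primitives as oracle. These agree with $D_i$ on its live points. If $x\notin X_i$, the values at the address of $s_i(x)$ are $0^Tp_1,\dots,0^Tp_i$, so
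$$t_i(x)=U(p_i,[p_1,\dots,p_{i-1}],x)=c_i(x).$$
If $x\in X_i$, the first $i-1$ values are $\kappa_\varepsilon$, and the last is $\kappa_{c_i(x)}$, possibly with leading zeros. Again $t_i(x)=c_i(x)$. ∎

The running time of $c_i$ plays no part in the theorem. The proof also never uses that $d_i$ is the *shortest* compatible program. So the theorem holds for a learner that searches up to a sufficiently large fixed length and otherwise stores a trie. Finally, time-outs are seldom needed. For concepts with values in $\{0,1\}$, they occur for at most $r$ of the $2^r$ possible restrictions to $X_i$, and $r$ may be taken as large as we wish.

### 5.2 The size of minimal curricula

We can now answer both questions of the introduction.

**Theorem 3.** *Fix $n$ and $b$, let $A$ be as in Theorem 2, and let $f$ be any computable $A$-steep clock.*

1. *Let $i<n$, let $H_i$ be a history of the protocol, and put $z=[p_1,\dots,p_i]$. For every $b$-bounded concept $c$,*
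$$STS^f(c\mid H_i)=K(c\mid z)+2\log K(c\mid z)+O(1).$$
2. *For every tuple $Q$ of $n$ concepts that are $b$-bounded,*
$$STS^f(Q)=K(Q)+2\log K(Q)+O(1).$$
*Up to the constant, this is attained by a single branch with a bounded number of lessons, which teaches $Q$ in any prescribed order.*

*The error terms are bounded in absolute value by a constant depending only on the language, $n$, $b$ and $f$.*

*Proof.* For the upper bound in part 1, apply Theorem 2 with a shortest description of $c$ given $z$. For the lower bound, $H_i$ is computable from $z$, so $K(c\mid z)\le K(c\mid H_i)+O(1)$. Now apply Theorem 1.

The lower bound in part 2 is also Theorem 1. For the upper bound, reordering $Q$ changes $K(Q)$ by $O(1)$, so assume that $Q$ is in the prescribed order. Let $p$ be a shortest joint description. Adding a fixed prefix to $p$ gives a description $p_1$ of $c_1$. For $i\ge2$, let $p_i$ be a fixed description that recovers $p$ from its condition and computes $U(p,\varepsilon,0^i1x)$. Theorem 2 then gives total size $\Lambda(|p|)+O(1)$. ∎

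Since $K(c\mid z)\le K(c)+O(1)$, part 1 and Theorem 1 give
$$STS^f(c\mid H_i)\le STS^f(c)+O(1).$$
So whichever concepts the protocol has taught, they interpose by at most a constant. The saving that their descriptions offer to a programmer is also available, in full, to a teacher who can only show examples.

### 5.3 Teaching with true examples only

Proposition 1 shows that true examples cannot always achieve $\Lambda(K(c))+O(1)$, because a concept may closely resemble one that the learner prefers with every library. Scaffolds confine this obstacle to finitely many concepts.

**Theorem 4.** *There are a finite set $Z$ of inputs and a finite set $F$ of concepts, depending only on the language, with the following property. For a total concept $c$, let $\operatorname{sep}(c)$ be the least size of a lesson that is true of $c$, includes the inputs in $Z$, and contradicts every member of $F\setminus\{c\}$. Then*
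$$STS^\infty(c)\le\Lambda(K(c))+\operatorname{sep}(c)+O(1).$$
*The curriculum has a bounded number of lessons, and every example is true of the concept learnt from it. It also works for every sufficiently large clock, where the threshold may depend on $c$.*

*Proof.* Take $n=1$, carry out Steps 1 and 2, and define $\mathcal M$ as in Step 3. Treat the machines of $\mathcal M$ in turn, starting from $D_1$. If a machine has a run that is not closed, close one such run and put its input in $Z$. The machine then diverges on that input with every oracle extending the table. Otherwise the machine computes one and the same concept with every such oracle, and we put that concept in $F$. The machine for $d_1$ and the members of $\mathcal E_1$ are of the first kind, since their outcomes depend on the oracle at arbitrarily large addresses.

Choose $a_0$ greater than the length of every point so far, and put $s_1(x)=0^{a_0}11x$. Block $(1,s_1(\varepsilon))$ and add $\varepsilon$ to $Z$. Carry out Step 4 with this single table. The candidates treated there call only $s_1$ and make no queries, so $(1,0^{a_0})$ remains outside the table. Add to $F$ the concepts computed by the rivals that call neither $d_1$ nor $e_1$.

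Let $p$ be a shortest description of $c$. After the lessons for the fillers and for $s_1$, give three lessons:

1. the entries of the table, including the blocked ones, together with $\langle0^{a_0},p\rangle$;
2. the lesson $V_1$;
3. a lesson $W$ attaining $\operatorname{sep}(c)$.

The learnt $d_1$ extends the table. Hence $G_1$ is compatible with $V_1$, and the learnt $e_1$ unfolds to a member of $\mathcal E_1$. By faithfulness, $@s_1\,@e_1$ computes $c$, so it is compatible with $W$.

A rival that is blind, or that calls neither $d_1$ nor $e_1$, computes a member of $F$ or diverges on an input in $Z$. By (∗), the remaining rivals are $@d_1\,@s_1$, $@e_1\,@s_1$ and $@s_1\,@d_1$, and each diverges on an input in $Z$. As $c$ is total, any rival compatible with $W$ computes $c$. So the last program learnt computes $c$. The assertion about clocks follows from Lemma 1(b). ∎

Take any total concept $c_0\notin F$ and the concepts $c_k$ of Proposition 1. For large $k$ we have $\operatorname{sep}(c_k)\le\operatorname{sep}(c_0)$. So $c_k$ is taught by true examples in $\Lambda(K(c_k))+O(1)$ bits with scaffolds, and needs more than $h(K(c_k))$ bits without them. Here $h$ is any computable function.

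The term $\Lambda(K(c))$ cannot be lowered either. Changing $c_0$ at one input of length $k$ gives $2^k$ concepts with complexity at most $k+O(1)$ and bounded $\operatorname{sep}$. By the counting part of Theorem 1, at least half of them need $\Lambda(k)-O(1)$ bits.

## 6 Conclusions and future work

The mismatch between teaching size and Kolmogorov complexity found in [6] depends on restricting the teacher to the concepts on the syllabus. With scaffolds, the minimal curriculum measures joint complexity and the cost of the next concept measures conditional complexity. The order of the concepts affects only an additive constant. The combination of examples and descriptions proposed at the end of [6] needs no extra channel, since examples can teach the learner to read descriptions.

The result also bears on collusion. Within one lesson, the learner meets the usual requirement of Goldman and Mathias [8]: adding examples compatible with its answer does not change the answer. Yet a bounded number of lessons makes it accept outright coding. For a learner with a library, checking this requirement lesson by lesson does not exclude coding.

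Our constants come from a non-effective construction and may be very large. Three questions remain open: (1) whether one clock serves every $n$, with an overhead polynomial in $n$; (2) for which languages the conditional formula extends to libraries that the protocol did not prepare; and (3) how short $H_0$ can be made in a concrete language.

## References

1. Angluin, D., Gasarch, W.I., Smith, C.H.: Training sequences. Theoretical Computer Science 66 (1989)
2. Angluin, D., Krikis, M.: Learning from different teachers. Machine Learning 51 (2003)
3. Blum, L., Blum, M.: Toward a mathematical theory of inductive inference. Information and Control 28 (1975)
4. Elias, P.: Universal codeword sets and representations of the integers. IEEE Transactions on Information Theory 21 (1975)
5. Ferri, C., Garigliotti, D., Håvardstun, B.A.T., Hernández-Orallo, J., Telle, J.A.: When redundancy matters: machine teaching of representations. arXiv:2401.12711 (2024)
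6. Garcia-Piqueras, M., Hernández-Orallo, J.: Conditional teaching size. arXiv preprint (July 2021)
7. Garcia-Piqueras, M., Hernández-Orallo, J.: Heuristic search of optimal machine teaching curricula. Machine Learning 112 (2023)
8. Goldman, S.A., Mathias, H.D.: Teaching a smarter learner. Journal of Computer and System Sciences 52 (1996)
9. Hernández-Orallo, J., Telle, J.A.: Finite biased teaching with infinite concept classes. arXiv:1804.07121 (2018)
10. Kleene, S.C., Post, E.L.: The upper semi-lattice of degrees of recursive unsolvability. Annals of Mathematics 59 (1954)
11. Li, M., Vitányi, P.: An Introduction to Kolmogorov Complexity and Its Applications, 3rd edn. Springer (2008)
12. Magiera, D., Wiebel-Herboth, C., Jäkel, F.: Teaching a minimalist machine to discover recursive programs for arithmetic. arXiv:2610.06304 (2026)
13. Rivest, R.L., Sloan, R.: A formal model of hierarchical concept learning. Information and Computation 114 (1994)
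14. Telle, J.A., Hernández-Orallo, J., Ferri, C.: The teaching size: computable teachers and learners for universal languages. Machine Learning 108 (2019)
15. Trimbach, C., Littman, M.: Teaching with IMPACT. arXiv:1903.06209 (2019)
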